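\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbf Q}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Oh}{\mathcal O}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}

\title{Complete Mixability of Matrices:\\
An Efficient Additive Approximation Scheme\\ for Any Number of Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entries in each column of a matrix are to be permuted so that the row sums become as equal as possible. Let $\Delta$ be the largest difference between two entries of one column. We show that the smallest maximal row sum, the largest minimal row sum, and the smallest standard deviation of the row sums can be approximated within $\eps\Delta$, in time $f(1/\eps)$ times a polynomial of fixed degree. Both dimensions of the matrix are part of the input. The scheme of Haus for a fixed number of columns, and the later schemes for scheduling with bag constraints, only achieve an error of $\eps$ times the optimal maximal row sum, which can be arbitrarily larger. For integral matrices it follows that complete mixability and both bottleneck problems are fixed-parameter tractable in $\Delta$ alone.
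\end{abstract}

\section{Introduction}

Let $A\in\Q^{m\times d}$. A \emph{rearrangement} of $A$ is a matrix $X$ obtained by permuting the entries within each column. Writing $s_i(X)$ for its row sums, we wish to compute
\[
\gamma(A)=\min_X\max_i s_i(X)
\qquad\text{and}\qquad
\beta(A)=\max_X\min_i s_i(X).
\]
The mean row sum $\mu$ does not depend on $X$, and $A$ is \emph{completely mixable} if $\beta(A)=\gamma(A)=\mu$. We also consider the \emph{standard deviation} $\bigl(\frac1m\sum_i(s_i(X)-\mu)^2\bigr)^{1/2}$ of $X$. The scale on which these quantities vary is the \emph{width}
\[
\Delta=\max_j\bigl(\max_iA_{ij}-\min_iA_{ij}\bigr).
\]
Indeed, $\mu-\Delta\le\beta(A)\le\mu\le\gamma(A)\le\mu+\Delta$ by Observation~\ref{obs:window} below.

The problem arises in risk aggregation~\cite{PR,Haus}. The columns are discretized marginal loss distributions, a rearrangement is a dependence structure, and the row sums are the equally likely values of the aggregate loss. The worst possible Value-at-Risk is the value of $\beta$ for the matrix formed by the upper tails of the columns.

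\begin{example}
Suppose that each of $d$ risks takes values in $[0,1]$ and has mean $1/2$. Without any computation we know $\gamma(A)$ to within $1$. A $(1+\eps)$-approximation allows an error of at least $\eps d/2$, so for $d\ge2/\eps$ it gives no further information. An error of $\eps\Delta$ narrows the known range by the factor $\eps$, for every $d$.
\end{example}

We show that the error $\eps\Delta$ can be achieved in time $2^{2^{\poly(1/\eps)}}$ times a polynomial in the input length, for arbitrary $m$ and $d$. The guarantee holds simultaneously for the maximal row sum, the minimal row sum and the standard deviation (Theorem~\ref{thm:main}). As consequences we obtain exact algorithms for integral matrices of bounded width, and an efficient multiplicative scheme for $\beta$.

\section{Complexity}

Constant-factor approximations of $\gamma$ for nonnegative matrices go back to Hsu~\cite{Hsu} and to Coffman and Yannakakis~\cite{CY}. Haus~\cite{Haus} showed that complete mixability is strongly NP-complete for $d=3$, and Chen and Hall~\cite{CH} extended this to three identical columns. Haus also gave a $(1+\eps)$-approximation scheme for $\gamma$ when $d$ is fixed. It rests on his exact algorithm for the case that both $d$ and the set of entry values are fixed. For variable $m$ and $d$ he decided complete mixability of $0/1$-matrices.

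Computing $\gamma$ is equivalent to makespan minimization on identical machines with \emph{bag constraints}, where no machine may receive two jobs from one bag. The rows are the machines, and the columns are the bags, padded with zeros. Das and Wiese~\cite{DW} gave a $(1+\eps)$-approximation scheme for any number of bags, and Grage, Jansen and Klein~\cite{GJK} gave one with running time $f(1/\eps)$ times a fixed polynomial. Since $\Delta\le\gamma(A)$ for nonnegative $A$, our guarantee implies theirs.

Additive schemes are known \emph{without} bag constraints, that is, for nonnegative matrices with one nonzero entry per column. Here $\Delta$ is the largest processing time. Buchem, Rohwedder, Vredeveld and Wiese~\cite{BRVW} achieved error $\eps\Delta$ in polynomial time for fixed $\eps$. Jansen, Ohnesorge and Schumacher~\cite{JOS}, building on Koana and Kumabe~\cite{KK}, reduced the time to $2^{2^{\Oh(1/\eps)}}$ times a polynomial. In this special case their algorithm is faster than ours. The exact problem without bags is fixed-parameter tractable in $\Delta$~\cite{MW}. We know of no earlier additive scheme, efficient or not, for general matrices with variable $m$ and $d$.

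Like~\cite{BRVW}, we sort the entries into classes of similar value and prescribe how many entries of each class a row receives. Without bags, entries of one class can be exchanged freely to even out the row sums. For matrices this fails.

\begin{example}\label{ex:cycle}
Let $1/\eta$ be an integer and $0<\delta<\eta$. Take the columns $(j\eta-\delta,\,j\eta)^\top$ for $j=1,\dots,1/\eta$, and the column $(1,0)^\top$. Both rows have exactly one entry in each class $[k\eta,(k+1)\eta)$, $0\le k\le1/\eta$. Yet in every rearrangement their sums differ by at least $1-\delta/\eta$.
\end{example}

Section~\ref{sec:rich} shows that, once the columns are suitably shifted, such errors can always be removed. Section~\ref{sec:repair} deals with entries that rounding has placed in the wrong column. Section~\ref{sec:groups} provides the structure that keeps the number of these entries small. We start from the following standard fact.

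\begin{observation}\label{obs:window}
Every rearrangement can be changed into one whose row sums differ pairwise by at most $\Delta$, without increasing the maximal row sum or the standard deviation, and without decreasing the minimal row sum.
\end{observation}
\begin{proof}
If $s_i-s_{i'}>\Delta$, then in some column the entry of row $i$ exceeds that of row $i'$, by at most $\Delta$. Swapping the two puts both sums strictly between the old ones and decreases the standard deviation. This can happen only finitely often.
\end{proof}

\section{Rounding and normalization}\label{sec:round}

We use two classical results. Unless indicated otherwise, norms are maximum norms.
\begin{itemize}
\item \emph{Steinitz lemma}~\cite{GS}. Vectors in $\Q^r$ of norm at most $b$ and with sum zero can be ordered, in polynomial time, so that all partial sums have norm at most $rb$. If the sum is $v$ instead, subtracting the mean gives the bound $2rb+\|v\|$.
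\item \emph{Mixed-integer programming}~\cite{Lenstra,Kannan}. A mixed-integer linear program with $q$ integer variables can be solved in time $2^{\poly(q)}$ times a polynomial in its encoding length.
\end{itemize}
The next two lemmas are also standard. The first is the Shapley--Folkman lemma, and the second uses the buckets of Shmoys and Tardos~\cite{ST}.

\begin{lemma}\label{lem:sf}
Let $V_1,\dots,V_n\subset\Q^r$ be finite sets of diameter at most $b$, and let $x_j$ be a rational point in the convex hull of $V_j$. In polynomial time one can choose $v_j\in V_j$ with $\|\sum_jv_j-\sum_jx_j\|\le rb$.
\end{lemma}
\begin{proof}
Writing $\sum_jx_j$ as a sum of convex combinations, one from each $V_j$, is a system of $n+r$ equations in nonnegative variables. In a basic solution at most $r$ sets contribute more than one point. Choose an arbitrary point from each of these sets.
\end{proof}

We write $|y|_0$ for the number of nonzero coordinates of a vector $y$.

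\begin{lemma}\label{lem:bucket}
Both of the following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Suppose that items with values in an interval of length $\eta$ are distributed fractionally among bins, each bin receiving an integral total number of items. Then they can be distributed integrally, with the same numbers, so that the total value of each bin changes by at most $\eta$.
\item[(b)] Suppose that the entries of a matrix with $n$ rows are divided into types, each lying in an interval of length $\eta$, and that there are $ny_k$ entries of type $k$, with $y_k\in\Z$. Then the matrix can be rearranged so that every row has $y_k$ entries of type $k$, and any two row sums differ by at most $\eta|y|_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Sort the fractional contents of each bin and cut them into consecutive buckets of weight $1$. The weights form a doubly stochastic matrix between items and buckets, whose support contains a perfect matching. The item matched to a bucket differs from the bucket's fractional value by at most the range of the values in that bucket. Within one bin these ranges add up to at most $\eta$.

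(b) Sort the entries of type $k$ and cut them into $y_k$ consecutive buckets of size $n$. View each entry as an edge between its column and its bucket. This bipartite multigraph is $n$-regular, so by K\H onig's theorem it splits into $n$ perfect matchings, which we take as rows. Every row gets one entry from each bucket, and the ranges of the buckets of one type add up to at most $\eta$.
\end{proof}

From now on we scale $A$ to width $1$ and assume that $1/\eps$ is a sufficiently large power of two. All constants in $\Oh(\cdot)$ are absolute. Where a hypothesis contains such a constant, the constants in the conclusion and the required size of $1/\eps$ may depend on it. Define, in this order,
\begin{gather*}
p=\eps^3,\qquad \eta=\eps^{23},\qquad \kappa=6/\eta,\qquad N=2^\kappa,\qquad L=N^2(2N\kappa+1)^{N\kappa},\\
\lambda=\lceil\log_2(L/\eps)\rceil,\qquad G=3(\lambda+1)N/\eps,\qquad H=GN.
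\end{gather*}
Let $D$ be the least power of two with $D\ge H^2(\kappa+1)$, and put
\[
\tau=D^{-2},\qquad P=3\tau^{-14}.
\]
The numbers $G,H,D,1/\tau,P$ are all $2^{\Oh(\kappa)}$. \emph{Efficiently} will mean in time $2^{2^{\Oh(\kappa)}}$ times a fixed polynomial in the input length.

A number $a\in[-1,1]$ has \emph{coarse class} $\lfloor a/\eta\rfloor$ and \emph{fine class} $\lfloor a/\tau\rfloor$. There are at most $3/\eta$ coarse and $3/\tau$ fine classes, and the fine classes refine the coarse ones. We normalize $A$ in three steps.

First, shift each column into $[0,1]$. Some interval $[kp,(k+1)p)$ contains at least $pm/2$ of its entries, and some subinterval $[k'\tau,(k'+1)\tau)$ of that interval contains at least $\tau m/2$. Subtract $k'\tau$ from the column. Now all entries lie in $[-1,1]$, and
\begin{equation}\label{eq:base}
\text{every column has at least $pm/2$ entries in $(-p,p)$ and at least $\tau m/2$ in $[0,\tau)$.}
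\end{equation}

Second, for each fine class select the $\min\{d,\tau^{-13}\}$ columns having the most entries of that class. The selected columns, at most $P$ in total, are the \emph{priority} columns. The others are \emph{ordinary}. This device is taken from~\cite{GJK}.

Third, round the entries of priority columns down to multiples of $\tau/P$, and those of ordinary columns down to multiples of $\tau/d$. This preserves all classes, property~\eqref{eq:base}, and the bound $1$ on the width. It changes each row sum of each rearrangement by at most $2\tau$.

Until Theorem~\ref{thm:main}, $A$ denotes the normalized matrix and $\mu$ its mean row sum.

\section{Swapping in rich rows}\label{sec:rich}

The error in Lemma~\ref{lem:bucket}(b) is large only if the rows meet many classes. We show that such rows allow fine adjustments of the row sums.

\begin{definition}
A row is \emph{rich} if it has entries in at least $\eps/\eta$ different nonzero coarse classes. A \emph{switch} consists of two entries $a,b$ in different rows of one column and two entries $a',b'$ in different rows of another column, such that the \emph{gap} $(a-b)-(a'-b')$ lies in $[p,2\eps]$. A set of rows is \emph{flexible} if it contains at least $\eps^{-16}/128$ switches, no two of which share a column.
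\end{definition}

\begin{lemma}\label{lem:core}
Let $i$ be a rich row of a rearrangement of $A$, and let $F$ be a set of at most $pm/4$ other rows. Then $i$ lies in a flexible set of at most three rows that avoids $F$. Such a set can be found efficiently.
\end{lemma}
\begin{proof}
The interval $(-p,p)$ meets $2p/\eta$ coarse classes. Hence row $i$ has $n\ge\eps/(2\eta)$ entries $a_1<\dots<a_n$ outside this interval, in different coarse classes. Let $q=4p/\eta$. Cutting the list into runs of length $2q$ gives at least $n/2-q$ disjoint pairs $(a_{t+q},a_t)$, each with difference greater than $(q-1)\eta\ge3p$. Since $\sum_t(a_{t+q}-a_t)\le2q$, at most $2q/\eps=8\eps^2/\eta$ of these differences exceed $\eps$. We are left with at least $\eps/(8\eta)$ disjoint pairs $(a,a')$ with $3p\le a-a'\le\eps$.

By~\eqref{eq:base}, each column involved has at least $pm/4$ entries in $(-p,p)$ outside the rows $F$, and none of them is in row $i$. By averaging, some row $z\notin F\cup\{i\}$ has such an entry $b$ in the column of $a$ for at least a fraction $p/4$ of the pairs. Likewise some row $z'\notin F\cup\{i\}$, possibly equal to $z$, has such an entry $b'$ in the column of $a'$ for at least a fraction $p/4$ of those pairs. As $|b-b'|<2p$, this gives at least $(p/4)^2\eps/(8\eta)=\eps^{-16}/128$ switches.
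\end{proof}

\begin{lemma}\label{lem:team}
Consider a flexible set of $n=\Oh(\eps^{-4})$ rows. Let $t_1,\dots,t_n$ differ pairwise by $\Oh(1)$ and add up to the sum of all entries in these rows. Then the rows can be rearranged efficiently so that the $i$th row sum is within $4\eps$ of $t_i$, for all $i$.
\end{lemma}
\begin{proof}
Say that a switch \emph{points from $i$ to $i'$} if $a,b'$ are in row $i$ and $b,a'$ are in row $i'$. \emph{Flipping} it means swapping these two rows in both of its columns. This moves its gap from the sum of row $i$ to that of row $i'$.

For each switch fix an arrangement of its two columns in which it points from $1$ to $2$. Its options are the $n$ simultaneous cyclic shifts of this arrangement and the $n$ shifts of the flipped one. The options of any other column are its $n$ cyclic shifts. If options are chosen uniformly at random, all rows have the same expected sum. Moreover, for $i<n$ a switch points from $i$ to $i+1$ with probability at least $1/(2n)$, and likewise from $i+1$ to $i$.

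Represent an option by its $n$ contributions to the row sums and the $2(n-1)$ indicators of these events. Lemma~\ref{lem:sf} gives a choice of options for which all row sums are within $6n$ of their mean, and at least $\eps^{-16}/(256n)-6n=\Omega(\eps^{-12})$ switches point in each direction between any two consecutive rows.

The prefix errors $E_i=\sum_{h\le i}(s_h-t_h)$ are now $\Oh(n^2)=\Oh(\eps^{-8})$, and $E_0=E_n=0$. Flips between rows $i$ and $i+1$ change only $E_i$. They can move it in either direction by a total of $\Omega(p\eps^{-12})=\Omega(\eps^{-9})$, in steps of at most $2\eps$. So we can achieve $|E_i|\le2\eps$ for all $i$, and then $|s_i-t_i|=|E_i-E_{i-1}|\le4\eps$.
\end{proof}

\begin{proposition}\label{prop:rich}
Let $t_1,\dots,t_m\in[\mu-1,\mu+1]$ have average $\mu+\Oh(\eps)$. Suppose that in a given rearrangement of $A$ the errors $s_i-t_i$ are $\Oh(1)$ for rich rows and $\Oh(\eps)$ for all other rows. Then one can efficiently find a rearrangement in which all errors are $\Oh(\eps)$.
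\end{proposition}
\begin{proof}
Let there be $r\ge1$ rich rows, and extend them to a set $U$ of $\min\{m,r/\eps\}$ rows. The average error over $U$ is $\Oh(\eps)$: either $U$ consists of all rows, or only a fraction $\eps$ of it is rich.

Put $n=\max\{1,\lfloor\eps^4|U|\rfloor\}$. Use Lemma~\ref{lem:core} to choose $n$ disjoint flexible sets of at most three rows, one after another. This is possible because before each choice at most $3(n-1)\le3\eps^4|U|$ rows have been used, which is less than both $r$ and $pm/4$.

We form $n$ disjoint flexible \emph{teams} that cover $U$, each with $\Oh(\eps^{-4})$ rows and average error $\Oh(\eps)$. If $n=1$, take $U$ together with the flexible set; the rows added to $U$ are not rich. If $n>1$, remove the flexible sets from $U$. The remaining rows still have average error $\bar\delta=\Oh(\eps)$. By the Steinitz lemma they can be ordered so that the partial sums of $s_i-t_i-\bar\delta$ are $\Oh(1)$. Cut this order into $n$ segments of nearly equal length $\Theta(\eps^{-4})$, and add one flexible set to each segment.

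Finally, apply Lemma~\ref{lem:team} to each team, with its targets shifted by its average error. Rows outside the teams are not rich and need no correction.
\end{proof}

\section{Swapping misplaced entries}\label{sec:repair}

\begin{definition}
An \emph{allocation} assigns every entry of $A$ to some row. A column is \emph{proper} if every row holds exactly one of its entries. The \emph{defect} is the number of pairs $(i,j)$ such that row $i$ holds no entry of column $j$.
\end{definition}

Row sums and richness are defined for allocations as before, and allocations of defect $0$ are rearrangements. If the defect is at most $D$, then at most $D$ columns are improper, and each row holds at most $2D$ of their entries.

Conflicts in ordinary columns are repaired in~\cite{GJK} by exchanges with priority columns. That argument uses a bound on the number of large entries in a row, which we do not have. The following lemma takes its place: a value that occurs often in one row can be transferred between any two rows. Put $M=\tau^{-8}$.

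\begin{lemma}\label{lem:transfer}
Consider an allocation with defect at most $D$ whose row sums differ pairwise by at most $D$. Suppose that a row $w$ holds at least $M$ entries of fine class $k\ne0$ in proper columns. Then there is a set $Z$ of at least $\tau m/4$ rows with the following property. For any $z\in Z$ and any two distinct rows $h,i$, one can efficiently permute proper columns within the rows $R=\{w,z,h,i\}$ so that
\begin{enumerate}
\item[(i)] up to errors of at most $2\tau$, row $i$ gains $k\tau$, row $h$ loses $k\tau$, and the other sums in $R$ are unchanged;
\item[(ii)] every row still meets all coarse classes that it met before, and row $i$ holds an entry of fine class $k$ in a proper column.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $M$ proper columns in which $w$ has class $k$. Let $Z$ consist of the rows having fine class $0$ in at least $\tau M/4$ of them. By~\eqref{eq:base} we have $\tau mM/2\le|Z|M+m\tau M/4$, so $|Z|\ge\tau m/4$. Note that $w\notin Z$.

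In each row of $R$ mark one entry of every coarse class that it meets. There are at most $12/\eta\le D$ marks. Call a column \emph{free} if it is proper and contains no mark. We only change free columns, which gives the first part of (ii). Each row of $R$ has at most $3D$ entries outside the free columns, so the sums of these rows over the free columns differ by $\Oh(D)$.

At least $\tau M/4-D\ge\tau M/8$ free columns have fine class $k$ in row $w$ and fine class $0$ in row $z$. Call a permutation of such a column within $R$ \emph{good} if it takes the entry of $w$ to row $h$ and the entry of $z$ to row $i$. A uniformly random permutation is good with probability at least $1/12$.

Apply Lemma~\ref{lem:sf} to uniformly random permutations of all free columns within $R$, using the row contributions and the indicator of goodness as coordinates. We obtain permutations $\pi_j$ for which the free row sums are within $5$ of their mean, and at least $\tau M/96-5\ge\tau^{-7}/100$ of the $\pi_j$ are good. Let $v_j\in[-1,1]^R$ be the change that $\pi_j$ makes to the current row sums. Then $\|\sum_jv_j\|=\Oh(D)$, so the Steinitz lemma orders the free columns so that all partial sums of the $v_j$ are $\Oh(D)$.

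These partial sums lie in $\Oh((D/\tau)^4)=\Oh(\tau^{-6})$ cubes of side $\tau$. Hence two of the partial sums that end with a good permutation lie in the same cube. Their difference is a sum over a set $J$ of columns with $\|\sum_{j\in J}v_j\|\le\tau$, and $\pi_j$ is good for some $j\in J$. Apply the permutations of $J$ only, and then swap rows $h$ and $i$ in one column of $J$ with a good permutation. This last swap gives row $i$ an entry of class $k$ in exchange for one of class $0$, which proves (i) and the rest of (ii).
\end{proof}

\begin{proposition}\label{prop:repair}
Consider an allocation with defect at most $D$ in which all priority columns are proper and the row sums differ pairwise by $\Oh(1)$. It can be turned efficiently into a rearrangement so that every row sum changes by $\Oh(\eps)$ and every rich row stays rich.
\end{proposition}
\begin{proof}
We describe a \emph{round} that lowers the defect, keeps proper columns proper, changes each row sum by $\Oh(\tau)$, and removes no nonzero coarse class from any row. At most $D$ rounds are needed, and $D\tau\le\eps$. The row sums will differ by $\Oh(1)$ throughout, so Lemma~\ref{lem:transfer} remains applicable.

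Let $j$ be an improper, hence ordinary, column, and let $n_k$ be the number of its entries of fine class $k$. Fix a row $i_0$ holding no entry of column $j$. Each step of the round starts with a row $i$ that holds an entry $e$ of column $j$ and at least one further entry of that column. Let $k$ be the fine class of $e$. Whenever we use Lemma~\ref{lem:transfer}, we choose a row $z$ that has not had this role earlier in the round.

\emph{Case 1: $k=0$.} Move $e$ to row $i_0$. The round ends.

\emph{Case 2: $k\ne0$, and some row holds at least $M$ entries of class $k$ in proper columns.} Transfer $k\tau$ from $i_0$ to $i$ by Lemma~\ref{lem:transfer}, and then move $e$ to $i_0$. By (ii), row $i$ still meets class $k$. The round ends.

\emph{Case 3: otherwise.} Each of the $\tau^{-13}$ priority columns selected for class $k$ has at least $n_k$ entries of that class. Among them there is a set $J$ of at least $\tau^{-12}/3>M$ columns in which row $i$ has one and the same fine class $k^*$. Since Case~2 does not apply, $k^*\ne k$, and the entries of class $k$ in $J$ occupy at least $|J|n_k/M\ge\tau^{-4}n_k/3$ rows.

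Call an entry of column $j$ \emph{rare} if its fine class $k'$ satisfies $n_{k'}\le\tau^{-2}n_k$. There are at most $3\tau^{-3}n_k$ rare entries. So some row $h\ne i$ holds no rare entry and has class $k$ in a column $j'\in J$. Swap rows $h$ and $i$ in column $j'$, and move $e$ to row $h$. Neither row loses a fine class. Up to $\Oh(\tau)$, this moves the amount $k^*\tau$ from $i$ to $h$. If $k^*\ne0$, transfer this amount back by Lemma~\ref{lem:transfer} with $w=i$.

If $h$ previously held no entry of column $j$, the defect has dropped and the round ends. Otherwise the defect is unchanged, and the next step starts with row $h$ and an entry of column $j$ that it held before.

That entry is not rare, so $n_k$ grows by a factor greater than $\tau^{-2}$ from one step to the next. In step $t$ we therefore have $m\ge n_k\ge\tau^{-2(t-1)}$, whence $t-1\le\tau^2m<\tau m/4$. Thus the round terminates, and an unused row $z\in Z$ is always available.

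A row chosen as $h$ keeps the entry $e$, which is rare in all later steps, so it is never chosen as $h$ again. Consequently each row acts at most once as $h$, at most twice as $i$, and at most once as $z$, apart from a possible role in the last step. Each step changes the sums of the rows taking part by $\Oh(\tau)$, and hence so does the whole round.
\end{proof}

\section{Matrices with few groups of rows}\label{sec:groups}

The number $P$ of priority columns depends on the defect $D$ that has to be repaired. The defect caused by rounding will in turn depend on the number of different kinds of rows. We therefore need to bound that number independently of $P$. The proof combines the parity argument of Eisenbrand and Shmonin~\cite{ES} with the Steinitz argument used to bound Graver bases~\cite{EHK}.

\begin{definition}
The \emph{type} of an entry consists of its coarse class and of whether its column is ordinary. There are at most $\kappa$ types. A set of $n$ rows is \emph{uniform} with \emph{profile} $y\in\Z^\kappa$ if it contains $ny_k$ entries of type $k$, for every $k$.
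\end{definition}

\begin{proposition}\label{prop:groups}
Suppose that a rearrangement of $A$ has $|s_i-t_i|\le\eps$ for targets $t_i\in(\mu+\eps\Z)\cap[\mu-1,\mu+1]$. Then there are a rearrangement and a partition of its rows into at most $G$ uniform groups such that the rows of each group have a common target, and their average sum is within $2\eps$ of it.
\end{proposition}
\begin{proof}
We treat the rows of each of the at most $3/\eps$ target values $t$ separately, and produce at most $(\lambda+1)N$ groups for each.

Start with single rows, which are uniform. The union of two disjoint uniform sets of equal size is uniform if their profiles are congruent modulo $2$. Merge such pairs, set the at most $N$ unpaired sets aside as finished groups, and repeat with the merged sets. After $\lambda$ stages we have at most $\lambda N$ finished groups and some uniform \emph{blocks} of $2^\lambda$ rows. All averages are within $\eps$ of $t$.

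Now run the following random process. While two blocks have different profiles $y,y'$ that are congruent modulo $2$, take the first such pair. Rearrange their union by Lemma~\ref{lem:bucket}(b), so that both blocks get profile $(y+y')/2$, and then exchange the contents of the two blocks with probability $1/2$. The profiles do not depend on the random choices. The sum of their squared Euclidean norms decreases, so the process ends. Each step averages the expected totals of two blocks, so every block keeps an expected average within $\eps$ of $t$. Uniting blocks of equal profile now gives $n\le N$ uniform groups, each with at least $2^\lambda$ rows.

Call an assignment $\alpha$ of the entries of these groups to the groups \emph{admissible} if each group receives as many entries of each column and of each type as it does in the process. Let $V(\alpha)\in\Q^n$ be the vector of group totals. Every admissible assignment is realized by a rearrangement in which the groups are uniform. Since $L\le\eps2^\lambda$, it suffices to find one with $V(\alpha)$ within $L$ of the expected vector of totals.

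By Carath\'eodory's theorem, the expected vector is a convex combination of at most $N+1$ vectors $V(\alpha)$. Combining two at a time, we need only show the following: if $\alpha,\alpha'$ are admissible, then every rational point between $V(\alpha)$ and $V(\alpha')$ is within $L/N$ of $V(\alpha'')$ for some admissible $\alpha''$.

View each entry $e$ with $\alpha(e)\ne\alpha'(e)$ as an arc from $\alpha(e)$ to $\alpha'(e)$. The arcs of one column have equal in- and out-degree at every group, so they decompose into simple cycles. Moving the entries along one cycle preserves the column counts and changes each group total by at most $1$. It changes the type counts by a vector in $\{-1,0,1\}^{n\kappa}$, and these vectors add up to zero.

In a Steinitz order their partial sums take at most $B=(2N\kappa+1)^{N\kappa}$ values. Hence some nonempty packet of at most $B$ cycles has sum zero. Removing it and repeating, we partition all cycles into such packets. Applying any set of packets to $\alpha$ gives an admissible assignment, and each packet changes $V$ by a vector $v$ of norm at most $B$. Lemma~\ref{lem:sf}, applied to the sets $\{0,v\}$, gives $\alpha''$ with error at most $NB=L/N$.
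\end{proof}

The size of a group and its profile are both unknown, so uniformity is not a linear condition. We replace it by a congruence condition. This idea is due to Koana and Kumabe~\cite{KK}, and the next lemma is a variant of the residue decomposition in~\cite[Lemma~6]{JOS}.

\begin{lemma}\label{lem:split}
Let finitely many objects $c$ carry vectors $y(c)\in\{0,\dots,d\}^\kappa$ that are pairwise congruent modulo $N$. Let $\omega$ be a nonnegative rational weighting of the objects whose total weight is a positive integer $n\le m$, and suppose that $\sum_c\omega_cy(c)$ is integral. Then one can efficiently write $\omega$ as a sum of $n$ nonnegative weightings of total weight $1$ whose mean vectors are integral and take at most $N$ different values.
\end{lemma}
\begin{proof}
We first show that for $n\ge2$ some weighting $0\le\omega'\le\omega$ of total weight $1$ has an integral mean. Let $Y$ be the set of points of $\{0,\dots,d\}^\kappa$ in the given residue class. Consider the decompositions $\omega=\sum_{y\in Y}\omega^y$ into nonnegative parts, where $\omega^y$ is zero or has mean $y$. They form a nonempty polytope. Choose one minimizing $\sum_y\|\omega^y\|_1\|y\|_2^2$.

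If two nonzero parts had $y\equiv y'\pmod{2N}$, we could move small multiples of both, of equal total weight, to the part of $(y+y')/2\in Y$. This would lower the objective. So at most $2^\kappa=N$ parts are nonzero. Rounding their total weights down to multiples of $1/N$ loses less than $1$ in all. Hence there are integers $0\le k_y\le N\|\omega^y\|_1$ with sum $N$. Taking from each part a multiple of total weight $k_y/N$ gives $\omega'$. Its mean $\frac1N\sum_yk_yy$ is integral because the $y$ are congruent modulo $N$.

Such an $\omega'$ can be found by a mixed-integer program whose only integer variables are the $\kappa$ coordinates of the mean. We subtract it and repeat; the last weighting has an integral mean automatically. For the mean found we always choose $\omega'$ as a vertex. Each repetition then multiplies the common denominator by a subdeterminant of an integral matrix with $\kappa+1$ rows and entries at most $d$, so encoding lengths stay polynomial.

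Finally, while two of the $n$ weightings have different means that are congruent modulo $2$, replace both by their average. The sum of the squared Euclidean norms of the means is an integer that is at most $m\kappa d^2$ and decreases each time. At the end at most $N$ different means remain.
\end{proof}

\section{The approximation scheme}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $A\in\Q^{m\times d}$ of width $\Delta$ and rational numbers $\ell\le u$, $\sigma\ge0$ and $0<\eps\le1$, does one of the following:
\begin{itemize}
\item it reports correctly that no rearrangement has all row sums in $[\ell,u]$ and standard deviation at most $\sigma$; or
\item it returns a rearrangement with all row sums in $[\ell-\eps\Delta,\,u+\eps\Delta]$ and standard deviation at most $\sigma+\eps\Delta$.
\end{itemize}
Its running time is $2^{2^{\Oh(\eps^{-23})}}$ times a fixed polynomial in the input length.
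\end{theorem}
\begin{proof}
The case $\Delta=0$ is trivial, so scale to $\Delta=1$. It suffices to achieve error $\Oh(\eps)$ under the conventions of Section~\ref{sec:round}. Normalize $A$, shift $\ell$ and $u$ accordingly, and account for the rounding by replacing $\ell$ with $\ell-2\tau$ and $\sigma$ with $\sigma+2\tau$.

\smallskip
\emph{The programs.} Vectors of counts per coarse class are padded with zeros to length $\kappa$. The \emph{reduction} of a count $n$ is $0$ if $n=0$, and otherwise the number in $\{1,\dots,N\}$ congruent to $n$ modulo $N$. We enumerate a number of groups, at most $G$, and for each group $g$:
\begin{itemize}
\item a target $t_g\in\mu+\eps\Z$ lying in both $[\mu-1,\mu+1]$ and $[\ell-\eps,u+\eps]$;
\item a target $b_g\in\mu+\eps\Z$ for the ordinary columns, with $|b_g-\mu|\le P+2$;
\item coarse class counts $y_g\in\{0,\dots,P\}^\kappa$ for the priority columns;
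\item reduced coarse class counts $\rho_g\in\{0,\dots,N\}^\kappa$ for the ordinary columns.
\end{itemize}
There are $2^{2^{\Oh(\kappa)}}$ choices. A \emph{pattern} for $g$ is a choice $c$ of one entry from every ordinary column such that its vector $y(c)$ of coarse class counts reduces to $\rho_g$, and its sum is within $\eps+\eta|\rho_g|_0$ of $b_g$.

Let $o_{jv}$ be the multiplicity of the value $v$ in priority column $j$. The integer variables are the group sizes $m_g\ge1$, the numbers $x_{gjv}\ge0$ of entries of value $v$ that priority column $j$ gives to group $g$, and vectors $T_g\in\Z^\kappa$. For each pattern $c$ for $g$ there is a continuous variable $\omega_{gc}\ge0$. The constraints, for all values of the free indices, are
\begin{gather}
\sum_gm_g=m,\qquad \Bigl|\sum_gm_g(t_g-\mu)\Bigr|\le\eps m,\qquad \sum_gm_g(t_g-\mu)^2\le m(\sigma+\eps)^2,\label{eq:global}\\
\sum_vx_{gjv}=m_g,\qquad \sum_gx_{gjv}=o_{jv},\qquad \sum_j\sum_{v:\lfloor v/\eta\rfloor=k}x_{gjv}=m_gy_{gk},\label{eq:prio}\\
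\Bigl|\sum_{j,v}v\,x_{gjv}-m_g(t_g-b_g)\Bigr|\le3\eps m_g,\label{eq:priosum}\\
\sum_c\omega_{gc}=m_g,\qquad \sum_g\sum_{c\ni e}\omega_{gc}=1,\qquad \sum_c\omega_{gc}\,y(c)=T_g,\label{eq:ord}
\end{gather}
where $e$ ranges over the entries of the ordinary columns.

There are $2^{\Oh(\kappa)}$ integer variables. The patterns need not be listed, since they are the source--sink paths in a layered digraph. A node records the number of ordinary columns read so far, the reduced class counts, and the partial sum, which is a multiple of $\tau/d$ in $[-d,d]$. An arc chooses an entry of the next column. The digraph has size $2^{\Oh(\kappa^2)}\poly(m,d)$, and~\eqref{eq:ord} is linear in the arc flows. So each program can be solved efficiently, and flow decomposition yields $\omega$. If no program is feasible, we report that no rearrangement exists.

\smallskip
\emph{Correctness of this report.} Suppose that a rearrangement meets the bounds $\ell,u,\sigma$. By Observation~\ref{obs:window} we may assume that its row sums lie in $[\mu-1,\mu+1]$. Round them to the nearest points $t_i\in\mu+\eps\Z$ and apply Proposition~\ref{prop:groups}. The sizes and targets of the resulting groups satisfy~\eqref{eq:global}.

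Let $b_g$ be the average row sum of group $g$ over the ordinary columns, rounded to $\mu+\eps\Z$. Read off $y_g$ and $\rho_g$ from the profile, and $x$ from the rearrangement. Then~\eqref{eq:prio} and~\eqref{eq:priosum} hold. By Lemma~\ref{lem:bucket}(b), the ordinary columns of group $g$ can be rearranged so that every row forms a pattern for $g$. These patterns satisfy~\eqref{eq:ord}. Hence one of the programs is feasible.

\smallskip
\emph{Rounding the priority columns.} Now take a solution of any of the programs. Distribute the priority entries among groups of $m_g$ rows according to $x$, and apply Lemma~\ref{lem:bucket}(b) in each group. Every row of group $g$ gets class counts $y_g$ in the priority columns, and its sum over these columns is within $3\eps+\eta|y_g|_0$ of $t_g-b_g$.

\smallskip
\emph{Rounding the ordinary columns.} Apply Lemma~\ref{lem:split} to the weights $\omega_{gc}$ of each group, and unite the weightings with equal mean. This divides the rows into at most $GN=H$ \emph{subgroups} $h$, with sizes $n_h$ and integral means $\bar y_h$. Let $\xi_{eh}\ge0$ be the weight with which subgroup $h$ receives the entry $e$, and let $a_e$ be the value of $e$. For all ordinary entries $e$, ordinary columns $j$, coarse classes $k$ and subgroups $h$,
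\begin{equation}\label{eq:xi}
\sum_h\xi_{eh}=1,\qquad
\sum_{e\text{ in column }j}\xi_{eh}=n_h,\qquad
\sum_{e\text{ of class }k}\xi_{eh}=n_h\bar y_{hk},\qquad
\sum_ea_e\xi_{eh}=V_h,
\end{equation}
where the last equation defines $V_h$. If $h$ belongs to group $g$, then $\bar y_h$ has the same support as $\rho_g$, and $|V_h/n_h-b_g|\le\eps+\eta|\rho_g|_0$. Both properties hold for each pattern and are preserved by averaging.

Keep the right-hand sides fixed and replace $\xi$ by a vertex of the polytope of nonnegative solutions of~\eqref{eq:xi}. Call an entry \emph{split} if it is not wholly assigned to one subgroup. We claim that at most $D$ entries are split.

Suppose that column $j$ has $f_j>0$ split entries. Consider the bipartite graph formed by its pairs $(e,h)$ with $0<\xi_{eh}<1$. By the first two equations, every vertex of this graph has degree at least $2$. It has at least $2f_j$ edges and at most $f_j+H$ vertices. So the edge weightings that sum to zero at every vertex form a space of dimension at least $\max\{1,f_j-H+1\}\ge f_j/H$. Perturbations from these spaces preserve the first two families of equations, and the other two families contain at most $H(\kappa+1)$ equations. As $\xi$ is a vertex, $\sum_jf_j/H\le H(\kappa+1)$, which proves the claim.

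Round the split entries of each coarse class by Lemma~\ref{lem:bucket}(a), ignoring their columns. All class counts are preserved, and $V_h$ changes by at most $\eta|\rho_g|_0$. Subgroup $h$ has $n_h$ positions for each ordinary column. Place its unsplit entries in their own columns, and fill the remaining positions with the split entries that it received. Their number is right because the class counts are preserved. Then apply Lemma~\ref{lem:bucket}(b) to the resulting matrix.

\smallskip
\emph{Repair.} We now have an allocation in which the priority columns are proper. Its defect is at most $D$, since only split entries can stand in a wrong column. Let row $i$ belong to group $g$ and meet $r_i$ coarse classes. Then $r_i\ge\max\{|y_g|_0,|\rho_g|_0\}$, and adding up the errors gives
\[
|s_i-t_g|\le(3\eps+\eta|y_g|_0)+(\eps+3\eta|\rho_g|_0)\le4\eps+4\eta r_i .
\]
This is $\Oh(1)$ for every row, and at most $8\eps$ if the row is not rich.

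Proposition~\ref{prop:repair} turns the allocation into a rearrangement with errors $\Oh(1)$ in rich rows and $\Oh(\eps)$ in all others. By~\eqref{eq:global} the targets have average $\mu+\Oh(\eps)$, so Proposition~\ref{prop:rich} makes all errors $\Oh(\eps)$. The row sums then lie in $[\ell-\Oh(\eps),u+\Oh(\eps)]$. The last constraint of~\eqref{eq:global} and the triangle inequality bound the standard deviation by $\sigma+\Oh(\eps)$. Undoing the rounding of $A$ adds an error of at most $2\tau$.
\end{proof}

In the following corollaries, $f(1/\eps)$ denotes a bound of the form $2^{2^{\poly(1/\eps)}}$.

\begin{corollary}\label{cor:add}
In time $f(1/\eps)$ times a polynomial, one can compute rearrangements that attain $\gamma(A)$, $\beta(A)$, the smallest difference between maximal and minimal row sum, and the smallest standard deviation, each up to an additive error of $\eps\Delta$. In particular, scheduling with bag constraints has an efficient additive scheme with error $\eps p_{\max}$, both for the makespan and for the minimum load, where $p_{\max}$ is the largest processing time.
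\end{corollary}
\begin{proof}
Let $\delta=1/\lceil4/\eps\rceil$. Run the algorithm with accuracy $\delta$ for all choices of $\mu-\ell$, $u-\mu$ and $\sigma$ in $\{0,\delta\Delta,2\delta\Delta,\dots,\Delta\}$. By Observation~\ref{obs:window}, for every rearrangement there is an output whose maximal row sum, minimal row sum and standard deviation are each worse by at most $2\delta\Delta$. Return the best output for each objective.
\end{proof}

\begin{corollary}
For nonnegative $A$, both $\gamma(A)$ and $\beta(A)$ can be approximated with relative error $\eps$ in time $f(1/\eps)$ times a polynomial.
\end{corollary}
\begin{proof}
For $\gamma$, where an efficient scheme is known~\cite{GJK}, use Corollary~\ref{cor:add} and $\Delta\le\gamma(A)$. For $\beta$, scale $A$ to be integral. Given an integer $T\ge0$, replace all entries above $T$ by $T$, and run the algorithm with $\ell=T$ and $u=\sigma=dT$. If $\beta(A)\ge T$, the same holds after truncation, so a rearrangement is returned. The truncated matrix has width at most $T$, so any returned rearrangement has minimal row sum at least $(1-\eps)T$. Bisection finds a $T\ge\beta(A)$ for which one is returned.
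\end{proof}

\begin{corollary}\label{cor:exact}
For $A\in\Z^{m\times d}$ of width $\Delta$, one can compute $\gamma(A)$ and $\beta(A)$ exactly, and decide complete mixability, in time $2^{2^{\poly(\Delta)}}$ times a polynomial. In particular, these problems are solvable in polynomial time for matrices with entries from a fixed finite set of rational numbers, with no restriction on $m$ or $d$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:add} with $\eps=1/(\Delta+1)$. All row sums are integers, so an error below $1$ is zero. A fixed set of rational numbers can be scaled to a fixed set of integers.
\end{proof}

For rational values, Corollary~\ref{cor:exact} removes the assumption of fixed $d$ from the exact algorithm of~\cite{Haus}. Its proof also shows that the running time in Theorem~\ref{thm:main} cannot be made polynomial in $1/\eps$ unless $\mathrm P=\mathrm{NP}$, because complete mixability is strongly NP-complete. We have not tried to optimize the exponent $23$, and we do not know whether a singly exponential dependence on $1/\eps$ is possible.

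\end{document}
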